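# The Memory Needed for Neighbor Collusion Grows Linearly with the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory the neighbors of an agent need in order to reconstruct its initial state during average consensus, when all of them collude. The graph is known, collusion is passive, and all parties compute rational functions of exact real numbers. The algorithms considered preserve the sum of the states from some time on. Let every agent have $m\ge 15$ registers, and let the attacked agent have $h\ge1$ non-neighbors. On every connected graph, the threshold for exact reconstruction is $\Theta(m^2h)$ registers. We give an algorithm that defeats every observer with at most $(m-14)^2h/64$ registers, even one that eavesdrops on all links. Conversely, every algorithm in this class, however long it runs, is broken with probability one by an observer with $(m+1)(mh+1)+1$ registers. If the non-neighbors form a connected subgraph whose links are not tapped, the threshold is $(1+O(1/m))\,m^2h$.

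## 1 Introduction

Average consensus underlies many methods for the coordination of multi-agent systems [2]. Its standard iteration shows each state to the neighboring agents, and much work has gone into removing this exposure.

One family of methods masks the states with noise that cancels over time [3] or across the network [5]. Another uses homomorphic encryption [4]. In these methods an agent needs at least one neighbor outside the coalition. If all its neighbors collude, they can add up the flows on its edges and recover its initial state [4]. More generally, parties restricted to field operations cannot agree on a secret in front of an adversary who keeps the whole transcript [6].

Zhang, Ohlson Timoudas and Dahleh [1] proposed to overcome this barrier with Shamir's scheme. Each agent stores several shares, and each edge carries only one of them per step. With enough shares, even the whole neighborhood sees too few to interpolate. This argument counts the shares visible at one instant, and one register of memory is enough to defeat it (Remark 2). Still, the proposal raises a quantitative question. If agents may spend registers on privacy, how much memory can they force their neighbors to spend?

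In cryptography, such questions belong to the bounded storage model [7]. Two parties can agree on a key against an adversary with about quadratically more bits of memory [8, 9]. Dziembowski and Maurer [10] proved this gap optimal in a restricted version of the model. Dodis, Quach and Wichs [11] showed that their bound fails for streaming protocols with many rounds, where the gap can be exponential. These results concern two parties and memory measured in bits. They give no bound for a consensus algorithm that runs forever on real registers. They also leave open whether many small agents can pool their registers over public links.

In this work, we answer both questions for algorithms built from arithmetic operations. The non-neighbors of an agent can pool their registers on any graph, even if no two of them are adjacent and every message is overheard. They build common secrets in groups of doubling size, and an observer with too little memory exposes at most half of the groups of each size. We then show that this is optimal up to a constant factor. The proof rests on a compression lemma for linearly disjoint fields, which loses nothing and can therefore be applied at every step.

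Unlike the two-party schemes, the resulting protection grows with the network while the memory of each agent stays fixed. On a star with $N$ nodes, 22 registers per agent force the center, which sees every message, to use more than $N-2$ registers.

Several ingredients are borrowed. Bilinear keys go back to Blom [12], and deriving one from two linear sketches of a stream is in the spirit of Guan and Zhandry [9]. Our common draw is an algebraic form of Maurer's key expansion [7], and zero-sum masks are standard [5]. Keeping a good fraction of the groups at each level recalls committee tournaments [14]. Attacking by storing just enough to make the parties independent is the strategy of [10]. To our knowledge, the pooling algorithm, Lemmas 2 and 3, and the resulting threshold are new.

Throughout, $[n]=\{1,\dots,n\}$ and $u_n(\theta)=(1,\theta,\dots,\theta^{n-1})^T$. For a set $Z$ of vectors and a field $F$, we write $FZ$ for the $F$-span of $Z$.

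## 2 Preliminaries

This section fixes the graph notation and recalls the algebra used in the proofs.

### 2.1 Network graph and consensus algorithm

Let $\mathcal G$ be a connected undirected graph on $[N]$, with $N\ge2$, and let $\mathcal N_i$ be the set of neighbors of $i$. The non-neighbors of $i$ form the set
$$\mathcal R_i=[N]\setminus(\mathcal N_i\cup\{i\}),\qquad h_i=|\mathcal R_i|.$$
The iteration
$$x_j(t+1)=x_j(t)+\frac1N\sum_{l\in\mathcal N_j}\big(x_l(t)-x_j(t)\big)\tag{1}$$
preserves the sum of the states and converges to their average [2].

### 2.2 Field extensions

All fields have characteristic zero. Two extensions $A,B$ of $E$, inside a common field, are *linearly disjoint* over $E$ if elements of $A$ that are linearly independent over $E$ remain so over $B$. We use three standard facts. For the first two, see [13, Ch. VIII].

**(F1)** Linear disjointness is symmetric, passes to intermediate fields, and implies $A\cap B=E$. It survives adjoining to $A$ elements that are algebraically independent over $AB$. If it holds and $E\subset E'\subset A$, then $A$ and $E'B$ are linearly disjoint over $E'$.

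**(F2)** (Jacobian criterion.) Let $c$ be a finite tuple that is algebraically independent over $K$. Let $z,k$ be finite tuples in a finite extension of $K(c)$. Then $k$ is algebraically independent over $K(z)$ if and only if the gradients of its entries with respect to $c$ are linearly independent modulo those of $z$.

**(F3)** Let $w$ be a vector over an extension $F'$ of $F$, and let $\operatorname{rk}_F w$ be the dimension of the $F$-span of its coordinates. Then $\operatorname{rk}_F w$ is the least dimension of a space $Z$ of vectors over $F$ with $w\in F'Z$. In particular, if $\theta$ is transcendental over $F$ and $u_n(\theta)\in F'Z$, then $Z=F^n$.

To verify (F3), expand $w$ in a basis of the span of its coordinates.

## 3 Problem formulation

In an *algorithm with $m$ registers*, agent $j$ stores a vector $y_j(t)\in\mathbb R^m$ whose first entry is its state $x_j(t)$. Initially $y_j(0)=(x_j(0),0,\dots,0)$. At step $t$, the agent

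1. draws finitely many private random numbers;
2. sends each neighbor finitely many rational functions of $y_j(t)$ and these draws;
3. computes $y_j(t+1)$ as a rational function of $y_j(t)$, the draws and the messages received.

The functions are public and may depend on $\mathcal G$, $j$ and $t$. The vector $x(0)$ and the draws are independent and have densities, and no denominator vanishes identically. Every quantity thus belongs to the field of real rational functions of $x(0)$ and the draws. Two quantities agree almost surely exactly when they are equal in this field.

We call the algorithm a *consensus algorithm* if all states converge almost surely to the initial average, and there is a time $t_0$ such that, almost surely,
$$\sum_j x_j(t)=\sum_jx_j(0)\qquad\text{for all }t\ge t_0.\tag{2}$$

The *neighbor view* of agent $i$ at step $t$ consists of the registers, draws and received messages of all agents in $\mathcal N_i$. The *full view* also contains every message sent in the network at that step.

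**Definition 1 (Observer).** An *observer of order $M$* with view $v(t)$ is a system
$$z(t+1)=\Phi_t\big(z(t),v(t)\big),\qquad z(0)=0\in\mathbb R^M,$$
with rational maps $\Phi_t$.

1. It *breaks* agent $i$ if $\Psi_t(z(t),v(t))\to x_i(0)$ almost surely, for some rational maps $\Psi_t$.
2. It *fails* against agent $i$ if, for some time $t_1$, every Borel function of $(z(t),v(t))_{t\ge t_1}$ equals $x_i(0)$ with probability zero.

An observer that fails does not break the agent, because a limit is a Borel function of the tail.

**Remark 1.** Privacy here means that exact reconstruction is impossible, and we make no claim about approximate estimation. The colluding agents follow the algorithm, including its erasures, and the observer is their additional memory. Neither side has comparisons or discrete private coins. This separates the model from that of [11], and it prevents packing several real numbers into one register.

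**Remark 2.** In Algorithm 1 of [1], agent $i$ has buffers $r_i(k)$, and its state is $\sum_k\lambda_kr_i(k)$ with fixed Lagrange weights $\lambda_k$. If the edge $(i,j)$ uses channel $c_{ij}$ and the step size is $\alpha$, then
$$x_i(t+1)-x_i(t)=\alpha\sum_{j\in\mathcal N_i}\lambda_{c_{ij}}\big(r_j(c_{ij})-r_i(c_{ij})\big).$$
Neighbor $j$ knows the $j$-th term. As in [4], one register can accumulate $z(t)=x_i(t)-x_i(0)$, and then $x_j(t)-z(t)\to x_i(0)$. This works for any number of shares.

**Problem 1.** Find the least order $M_i(m)$ such that, for every consensus algorithm with $m$ registers, some observer of that order with the neighbor view breaks agent $i$. Find also the corresponding order $M_i^{\rm full}(m)$ for the full view.

## 4 The memory threshold for neighbor collusion

The following theorem solves Problem 1 up to a constant factor on every graph.

**Theorem 1.** *If $m\ge15$ and $h_i\ge1$, then*
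$$\frac{(m-14)^2}{64}\,h_i<M_i^{\rm full}(m)\le M_i(m)\le(m+1)(mh_i+1)+1.$$
*If moreover $\mathcal R_i$ induces a connected subgraph, then $M_i(m)>(m-10)^2h_i$.*

The middle inequality holds because the full view contains the neighbor view. The lower bounds are Propositions 1 and 2, and the upper bound is Proposition 3.

### 4.1 Privacy-preserving consensus by pooling registers

To *publish* a number is to broadcast it along a spanning tree. Each agent holds it in one relay register and erases that register when the broadcast ends. Numbers are published one at a time.

A *group* is a set of agents that hold a common key $\kappa$. It need not be connected in $\mathcal G$. In a *common draw*, one member draws and publishes the coefficients of a polynomial $f$ of degree $d=m^2N$. All members compute $f(\kappa)$ by Horner's rule.

A *session* $(S,T)$ delivers a random number $\gamma$ from a group $S$, the source, to every agent of a set $T$, the target. A large random matrix is published, and each participant keeps $r$ linear combinations of its entries. Algorithm 1 runs several sessions together, so that an observer must divide its memory among them.

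---

**Algorithm 1** One stage of parallel sessions.

**Input:** Sessions $(S,T)$ with pairwise disjoint sources of size $g$ and pairwise disjoint targets of size $p$.

1. In each session, $S$ makes a common draw $\beta$, and each $j\in T$ privately draws $\alpha_j$.
2. In each session, a member of $S$ draws and publishes the entries of a matrix $C=[C_1\ \cdots\ C_g]$ with $r\times r$ blocks. The $l$-th member of $S$ accumulates $u_r(\beta)^TC_l$. Each $j\in T$ accumulates $Cu_{gr}(\alpha_j)$.
3. When all matrices have been published, each source publishes its $\beta$ and makes a common draw $\gamma$. Each $j\in T$ computes
$$K_j=u_r(\beta)^TC\,u_{gr}(\alpha_j).$$
4. For each session and each $j\in T$ in turn:
   - Agent $j$ publishes $\alpha_j$. The $l$-th member of $S$ computes the contribution $K_{jl}$ of its block, so that $K_j=\sum_lK_{jl}$.
   - Let $\rho_0=0$. For $l=1,\dots,g-1$, the source makes a common draw $\rho_l$, and its $l$-th member publishes $e_l=K_{jl}-\rho_{l-1}+\rho_l$.
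   - The last member publishes $e_g=K_{jg}-\rho_{g-1}+\gamma$. Agent $j$ obtains $\gamma=\sum_le_l-K_j$.

---

Algorithm 2 uses these stages to double the size of the groups. Every new group receives a number from every old group and takes the sum as its key. One safe delivery is then enough to keep the new key secret.

---

**Algorithm 2** Consensus with pooled registers.

For each agent $i$ with $h_i\ge1$, run the following phase.

1. Let $\bar h$ be the largest power of two not exceeding $h_i$. Fix an ordered list of $\bar h$ *helpers* in $\mathcal R_i$. Each helper draws a private key.
2. For $g=1,2,4,\dots$ with $g<\bar h$:
   - Put $q=\bar h/g$. Let $S_0,\dots,S_{q-1}$ be the consecutive blocks of $g$ helpers, and $T_0,\dots,T_{q/2-1}$ those of $2g$ helpers.
   - For $\tau=0,\dots,q-1$, run Algorithm 1 on the sessions $(S_{(b+\tau)\bmod q},T_b)$, $0\le b<q/2$.
   - The key of $T_b$ is the sum of the $q$ numbers delivered to it.
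3. Run Algorithm 1 on one session, from the group of all helpers to $\{i\}$. Agent $i$ adds the delivered number $\gamma$ to its state, and the first helper $\ell$ subtracts $\gamma$ from its state. Erase all registers except the states.

After the last phase, run iteration (1).

---

In each stage, an agent belongs to at most one source and one target, so it needs two buffers of length $r$. It also stores nine scalars: its state, the relayed number, its key, an accumulator for deliveries, $\alpha$, $\beta$, $\gamma$, a Horner accumulator, and its outgoing number $e_l$. Hence $2r+9$ registers suffice. The phases take polynomially many steps in $N$ and $m$. As in [1], each link carries at most one number per step in each direction.

For the analysis, call a tuple *hidden over* a field $O$ if it is algebraically independent over $O$. Call draws *fresh* if none of the previously given quantities depends on them. The first lemma says that a common draw gives a new secret, which may also serve as a mask.

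**Lemma 1.** *Let $s$ be hidden over $O$, let $\kappa$ be an entry of $s$, and let $y$ be any quantity. Let $f$ be a polynomial of degree $d\ge M$ with fresh coefficients, and let $z\in O(f)^M$. Then $(s,\,y+f(\kappa))$ is hidden over $O(z)$.*

Here $O(f)$ is generated over $O$ by the coefficients of $f$. The second lemma says that the costs of attacking parallel sessions add up, however the observer mixes their data.

**Lemma 2.** *Let $\Sigma$ be a finite set and $n>p\ge1$. Let $s$ be hidden over $O$ and contain distinct entries $\beta_\sigma$ and $\alpha_{\sigma j}$, for $\sigma\in\Sigma$ and $j\in[p]$. Let $C=(C_\sigma)_{\sigma\in\Sigma}$ be $r\times n$ matrices of fresh draws, let $z\in O(C)^M$, and put*
$$K_{\sigma j}=u_r(\beta_\sigma)^TC_\sigma\,u_n(\alpha_{\sigma j}).$$
*Then there is a set $\Sigma_0\subset\Sigma$ with $r(n-p)|\Sigma_0|\le M$ such that $s$, together with all $K_{\sigma j}$ for $\sigma\notin\Sigma_0$, is hidden over $O(z,\,C_\sigma:\sigma\in\Sigma_0)$.*

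*Proof of Lemmas 1 and 2.* See Appendix A.

**Proposition 1.** *Let $m\ge15$ and $r=\lfloor(m-9)/2\rfloor$. Then Algorithm 2 is a consensus algorithm with $m$ registers. For every $i$ with $h_i\ge1$, every observer with the full view and of order $M\le(m-14)^2h_i/64$ fails against agent $i$.*

*Proof.* Each phase preserves the sum, so (1) gives consensus. Fix $i$ and an observer. Since $r\ge3$, $r\ge(m-10)/2$ and $\bar h>h_i/2$, we have
$$M\le\bar h\,r(r-2)/8.\tag{3}$$

We follow phase $i$ while maintaining a finitely generated field $O$ and a tuple $s$ hidden over $O$. The observer's state will lie in $O$ after each common draw, after Step 2 of each stage, and after each remaining publication. Three operations keep the tuple hidden:

- adding fresh draws to $s$ or to $O$;
- moving an entry from $s$ to $O$;
- applying to $s$ an invertible affine map over $O$.

Initially, $O$ is generated by the draws of all other phases and by all initial states except $x_i(0)$ and $x_\ell(0)$. No message sent during the phases depends on an initial state, and $i,\ell\notin\mathcal N_i$. So all views before phase $i$ lie in $O$, and so does the observer's state. During phase $i$, the neighbors of $i$ only relay, and the view adds only published numbers. We start with $s$ equal to the list of the helpers' keys.

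Call a group *good* if its key is an entry of $s$, and *exposed* if its key lies in $O$. All singletons are good.

*One stage.* Suppose that every source is good or exposed. For a session with an exposed source, put all its draws in $O$. Its published numbers and its $\gamma$ then lie in $O$.

For the sessions with good sources, add the $\alpha_j$ to $s$, and add each $\beta$ by Lemma 1. Whenever we apply a lemma, $z$ is the observer's state at the end of the stream, and we enlarge $O$ as the lemma states. After Step 2, apply Lemma 2 with $n=gr$. Call the sessions in $\Sigma_0$ *broken*, and the other sessions with good sources *safe*. Then
$$\#\{\text{broken sessions}\}\le\frac{M}{r(gr-p)}.\tag{4}$$
The numbers $K_j$ of the safe sessions join $s$. Move all $\beta$ and $\alpha_j$ to $O$. The numbers $K_j$ of the broken sessions now lie in $O$.

By Lemma 1, the number $\gamma$ of each good source joins $s$. In a broken session, move it to $O$. In Step 4, each $e_l$ with $l<g$ is an earlier quantity plus a common draw. By Lemma 1 it joins $s$, and we then move it to $O$. The last number is
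$$e_g=\gamma+K_j-(e_1+\dots+e_{g-1}).$$
In a broken session it already lies in $O$. In a safe session, replace the entry $K_j$ of $s$ by $e_g$, and move $e_g$ to $O$.

At the end of the stage, the good groups are still good. The $\gamma$ of each safe session is an entry of $s$, and every other $\gamma$ lies in $O$.

*One doubling.* Suppose that at least $q/2$ of the $q$ groups of size $g$ are good and the rest are exposed. Here $p=2g$, so by (3) and (4) each stage has at most $q/8$ broken sessions. The $q$ stages have at most $q^2/8$ in total.

Every target meets every source once. A target with no safe session thus accounts for at least $q/2$ broken sessions. There are at most $q/4$ such targets, and they are exposed. For each other target, replace the $\gamma$ of one of its safe sessions by its new key. This is an invertible affine change of $s$, because different targets use different sessions. So at least half of the $q/2$ new groups are good.

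By induction, the single group of all helpers is good. In the last session, (3) gives $M<r(\bar hr-1)$. By (4) that session is safe, so its $\gamma$ is transcendental over the final field $O$.

*Failure of the observer.* Neither $O$ nor $\gamma$ depends on $x_i(0)$ or $x_\ell(0)$. Hence $(\gamma,x_i(0),x_\ell(0))$ is hidden over $O$, and $x_i(0)$ is transcendental over
$$O'=O\big(x_i(0)+\gamma,\ x_\ell(0)-\gamma\big).$$
All registers, messages and observer states after phase $i$ lie in $O'$. Let $Y$ be a finite tuple generating $O'$ over $\mathbb R$. The tail of $(z(t),v(t))$ is almost surely a Borel function of $Y$.

By (F2), the gradient of $x_i(0)$ is independent of those of $Y$ at almost every point. By the constant rank theorem, almost every point has a chart in which $Y$ depends only on the first few coordinates and $x_i(0)$ is the next coordinate. For any Borel function $\psi$, Fubini's theorem shows that $\{\psi(Y)=x_i(0)\}$ is null in such a chart. Countably many charts cover almost every point, so the observer fails. ■

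When the helpers can talk privately, the doubling is unnecessary and the constant improves.

**Proposition 2.** *Let $m\ge15$, and suppose that $\mathcal R_i$ is nonempty and induces a connected subgraph. There is a consensus algorithm with $m$ registers for which every observer with the neighbor view and of order $M\le(m-10)^2h_i$ fails against agent $i$.*

*Proof.* Use all of $\mathcal R_i$ as helpers. One helper draws a key and sends it along a spanning tree of $\mathcal R_i$. These messages are outside the view, so the group is good. Run Step 3 of phase $i$, and then (1). Each agent needs only one buffer, so we may take $r=m-9$. Since
$$r(h_ir-1)\ge r(r-1)h_i>M,$$
the session is safe by (4). The proof ends as before. ■

### 4.2 An observer for every algorithm

Given everything the neighbors have seen, agent $i$ and the agents in $\mathcal R_i$ are independent. The next lemma shows that a bounded part of this information already makes them independent. The bound does not depend on the amount of information or on the degrees of the functions involved.

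**Lemma 3 (Compression).** *Let $P$ be a finitely generated extension of $k$. Let $a$ and $b$ be tuples of lengths $\mu,\nu\ge1$ such that $P(a)$ and $P(b)$ are linearly disjoint over $P$. Then there is a field $E$ with $k\subset E\subset P$ and*
$$\operatorname{trdeg}_kE\le\mu\nu$$
*such that $E(a)$ and $E(b)$ are linearly disjoint over $E$.*

*Proof.* See Appendix B.

**Proposition 3.** *For every consensus algorithm with $m$ registers and every agent $i$, some observer with the neighbor view and of order $(m+1)(mh_i+1)+1$ breaks agent $i$. It computes $x_i(0)-x_i(t)$ exactly at every time $t\ge t_0$.*

*Proof.* Define
$$a_t=\big(x_i(0),\,y_i(t)\big),\qquad b_t=\Big(\sum_{j\ne i}x_j(0),\ (y_j(t))_{j\in\mathcal R_i}\Big),$$
of lengths $\mu=m+1$ and $\nu=mh_i+1$. Let $k_t=\mathbb R(y_j(t):j\in\mathcal N_i)$. We construct $z(t)$, with $\mu\nu+1$ entries, so that $E_t(a_t)$ and $E_t(b_t)$ are linearly disjoint over $E_t=k_t(z(t))$. This holds at $t=0$, since the initial states are algebraically independent.

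Assume it holds at time $t$, and apply (F1) three times. First, adjoin the current draws of $i$ and $\mathcal N_i$ to the first field, and those of $\mathcal R_i$ to the second. Next, enlarge the base by the draws of $\mathcal N_i$ and the messages sent by $i$, which lie in the first field. Finally, enlarge the base by the messages from $\mathcal R_i$ to $\mathcal N_i$, which lie in the second. The two fields are now linearly disjoint over
$$P=\mathbb R\big(z(t),v(t)\big).$$

The field $P$ contains $k_{t+1}$ and all messages sent by $\mathcal N_i$. No edge joins $i$ to $\mathcal R_i$, so the first field contains $a_{t+1}$ and the second contains $b_{t+1}$. Thus $P(a_{t+1})$ and $P(b_{t+1})$ are linearly disjoint over $P$.

Let $E_{t+1}$ be given by Lemma 3 with $k=k_{t+1}$. As a subfield of $P$, it is finitely generated. By the primitive element theorem, $\mu\nu+1$ elements generate it over $k_{t+1}$. Take them as $z(t+1)$. They lie in $P$, so they are rational functions of $(z(t),v(t))$. This defines $\Phi_t$ and completes the induction.

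For $t\ge t_0$, equation (2) gives
$$x_i(0)-x_i(t)=\sum_{j\ne i}x_j(t)-\sum_{j\ne i}x_j(0).$$
The left side lies in $E_t(a_t)$ and the right side in $E_t(b_t)$. By (F1), both lie in $E_t$, so the observer can compute them. For any neighbor $j$, the output $x_i(0)-x_i(t)+x_j(t)$ converges almost surely to $x_i(0)$. ■

## 5 Examples

We first evaluate the bounds on the cycle with five nodes, which is the network simulated in [1]. Each agent has two non-neighbors, and they are adjacent. For $m\ge15$, Theorem 1 gives
$$2(m-10)^2<M_i(m)\le2m^2+3m+2.$$
The best algorithm therefore forces about $2m^2$ registers on the two neighbors, while one register suffices against the algorithm of [1].

Next, consider a star with $N\ge3$ nodes and a curious center. For a leaf $i$ we have $h_i=N-2$. No two helpers are adjacent, and the center sees every message. With $m=22$, Theorem 1 gives
$$N-2<M_i(22)\le506(N-2)+24.$$
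To reconstruct even one leaf, the center needs memory proportional to the size of the whole network.

## 6 Conclusion

For sum-preserving rational algorithms and rational observers, exact reconstruction by a colluding neighborhood takes $\Theta(m^2h_i)$ registers against the best algorithm. The shape of the graph and the tapping of further links affect only the constant. That constant tends to one as $m$ grows when the non-neighbors are connected by untapped links. Its value on other graphs remains open, as does a version of the threshold for approximate estimation in finite precision.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Since $f$ is fresh, $s$ is hidden over $O(f)$, and hence over $O(z)$. Take gradients with respect to the coefficients of $f$. Those of $z$ span a subspace of $O(f)^{d+1}$ of dimension at most $M\le d$. The gradient of $y+f(\kappa)$ is $u_{d+1}(\kappa)$, which by (F3) is not in the span of that subspace. By (F2), $y+f(\kappa)$ is transcendental over $O(s,y,z)$. ■

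**Proof of Lemma 2.** Put $F=O(C)$, and note that $s$ is hidden over $F$. Let $Z\subset\bigoplus_\sigma F^{r\times n}$ be the span of the gradients of $z$ with respect to $C$, so that $\dim Z\le M$. For $\Sigma'\subset\Sigma$, let $Z(\Sigma')$ consist of the vectors of $Z$ supported on the blocks in $\Sigma'$. Choose $\Sigma_0$ maximal under inclusion with
$$\dim Z(\Sigma_0)\ge r(n-p)|\Sigma_0|.$$
Such a set exists, since the empty set qualifies, and it satisfies the required size bound.

Let $\bar Z$ be the projection of $Z$ onto the blocks outside $\Sigma_0$. By (F2), over the base field $O(s,C_\sigma:\sigma\in\Sigma_0)$, it suffices to show that the gradients of the $K_{\sigma j}$, $\sigma\notin\Sigma_0$, are independent modulo $\bar Z$.

Suppose not. Then $F(s)\bar Z$ contains a vector $w$ with blocks
$$w_\sigma=u_r(\beta_\sigma)\,(w'_\sigma)^T,\qquad w'_\sigma=\sum_{j\in[p]}\lambda_{\sigma j}\,u_n(\alpha_{\sigma j}),$$
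where the $\lambda_{\sigma j}\in F(s)$ are not all zero. Let $\Sigma_1$ be the set of $\sigma$ for which some $\lambda_{\sigma j}\neq0$. The vectors of $\bar Z$ supported on $\Sigma_1$ form a space of dimension $\dim Z(\Sigma_0\cup\Sigma_1)-\dim Z(\Sigma_0)$. By maximality and (F3),
$$\operatorname{rk}_Fw<r(n-p)|\Sigma_1|.\tag{5}$$

Let $F_1=F(\beta_\sigma:\sigma\in\Sigma)$, let $w'=(w'_\sigma)_{\sigma\in\Sigma_1}$, and put $\delta=\operatorname{rk}_{F_1}w'$. By (F3), $w'$ lies in the span of a $\delta$-dimensional subspace $Z'\subset\bigoplus_{\Sigma_1}F_1^n$. Let $\eta_{\sigma j}$ be the vector $u_n(\alpha_{\sigma j})$ placed in block $\sigma$.

Fix $\sigma\in\Sigma_1$ and $j$ with $\lambda_{\sigma j}\ne0$. Then $\eta_{\sigma j}$ lies in the span of $Z'$ and the other vectors $\eta$. This span is defined over the field generated over $F_1$ by the other $\alpha$'s, and $\alpha_{\sigma j}$ is transcendental over that field. Applying (F3) to the intersection of the span with block $\sigma$ shows that the span contains the whole block.

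Hence $Z'$ and the $p|\Sigma_1|$ vectors $\eta$ together span all blocks of $\Sigma_1$, and $\delta\ge(n-p)|\Sigma_1|$.

Finally, choose $\delta$ coordinates of $w'$ that are linearly independent over $F_1$. Multiply each by $1,\beta_\sigma,\dots,\beta_\sigma^{r-1}$, where $\sigma$ is its block. This gives $r\delta$ coordinates of $w$ that are linearly independent over $F$, contradicting (5). ■

## Appendix B: Proof of Lemma 3

Write $A=P(a)$, $B=P(b)$ and $L=P(a,b)$. We obtain $E$ as the field of constants of suitable derivations. The choice in Step 1 is modeled on the Harder–Narasimhan filtration, and Step 4 is the usual descent to constants from differential algebra.

**Step 1: choice of the derivations.** Take transcendence bases $\pi_1,\dots,\pi_n$ of $P$ over $k$, of $A$ over $P$, and of $B$ over $P$. By linear disjointness, the three together form a transcendence basis of $L$ over $k$. The derivations $\partial/\partial\pi_l$ of $L$ map each of $P$, $A$ and $B$ into itself. Let $\nabla$ be the gradient with respect to $\pi$, and let $U_0\subset A^n$ be the $A$-span of $\nabla a_1,\dots,\nabla a_\mu$.

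Choose a subspace $F\subset P^n$ of largest dimension with
$$\dim F\le\nu\,\dim_A(U_0\cap AF).$$
The zero subspace qualifies, and $\dim F\le\mu\nu$. A basis of the annihilator of $F$ gives derivations $D_1,\dots,D_q$, which are $P$-linear combinations of the $\partial/\partial\pi_l$. Write $Dx=(D_1x,\dots,D_qx)$, and define
$$E=\{e\in P: De=0\}.$$
This is a field containing $k$. The gradients of its elements lie in $F$, so $\operatorname{trdeg}_kE\le\mu\nu$ by (F2). If $q=0$, then $E=P$ and we are done. Assume $q\ge1$.

Identify $P^n/F$ with $P^q$. The image of $U_0$ is the $A$-span $U$ of $Da_1,\dots,Da_\mu$. A nonzero subspace $W\subset P^q$ has a preimage $F'\supsetneq F$, and maximality of $F$ gives
$$\dim W=\dim F'-\dim F>\nu\big(\dim_A(U_0\cap AF')-\dim_A(U_0\cap AF)\big)=\nu\dim_A(U\cap AW).$$
Both sides are integers and $\dim W\le q$. With $c=1-1/q$, it follows that
$$\nu\dim_A(U\cap AW)\le c\dim W\qquad\text{for every subspace }W\subset P^q.\tag{6}$$

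**Step 2: if $Q\subset B^q$ is a subspace of dimension at most $\nu$, then $LU\cap LQ=0$.**

Suppose that $\theta\ne0$ lies in the intersection. Choose vectors $\xi_1,\dots,\xi_\nu\in P[b]^q$ that span $Q$. Let $R_l$ be the $P$-span of the monomials in $b$ of degree at most $l$. Since $L$ is the fraction field of $A[b]$, we may clear denominators and assume that $\theta$ lies in the $A[b]$-span of $U$, and that $\theta=\sum_jc_j\xi_j$ with all $c_j\in AR_{l_0}$ for some $l_0\ge1$.

Fix $l\ge0$, and put
$$W=\sum_jR_{l+l_0}\,\xi_j,\qquad Y=(AR_l)\,\theta\subset AW.$$
Then $\dim_PW\le\nu\dim R_{l+l_0}$. By linear disjointness, $\dim_AY=\dim R_l$.

Fix an ordered $P$-basis of $P[b]$. It is also an $A$-basis of $A[b]$, so each vector of $A[b]^q$ has an expansion with coefficients in $A^q$. For a finite-dimensional space $X$ of such vectors, let $X^{(j)}$ be the space of $j$-th coefficients of those vectors in $X$ whose earlier coefficients vanish. Then $\sum_j\dim X^{(j)}=\dim X$.

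We have $W^{(j)}\subset P^q$ and $(AW)^{(j)}=AW^{(j)}$. All coefficients of vectors in $Y$ lie in $U$, so $Y^{(j)}\subset U\cap AW^{(j)}$. Summing (6) over $j$ gives
$$\dim R_l\le\frac c\nu\dim W\le c\,\dim R_{l+l_0}.$$
Iterating from $l=0$ yields $1\le c^{\,j}(jl_0+1)^\nu$ for every $j\ge1$. This is impossible, since $c<1$.

**Step 3: a relation survives differentiation of one side.** Suppose that $\sum_{l=1}^Rf_lg_l=0$, with $f_l\in E[a]$ and $g_l\in E[b]$. We claim that every word $w$ in $D_1,\dots,D_q$ satisfies
$$\sum_lf_l\,w(g_l)=0\tag{7}$$
and
$$\theta_w:=\sum_l(Df_l)\,w(g_l)=0.\tag{8}$$
By the chain rule, $\theta_w\in LU$. Whenever (7) holds for $w$, applying $D$ gives
$$\sum_lf_l\,D\big(w(g_l)\big)=-\theta_w.\tag{9}$$
So (7) and (8) for words of length $j$ imply (7) for length $j+1$. Also, (7) holds for the empty word. It remains to prove (8) for length $j$, assuming (7) for lengths at most $j$ and (8) for lengths less than $j$.

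Suppose that $\theta_w\ne0$ for some $w=D_{i_1}\cdots D_{i_j}$. Let the derivations act coefficientwise on $B[[\varepsilon]]$. For $\lambda\in\mathbb Q^j$, consider the $E$-algebra automorphism
$$\varphi=\exp(\varepsilon\lambda_1D_{i_1})\cdots\exp(\varepsilon\lambda_jD_{i_j})$$
of $B[[\varepsilon]]$, which is the identity if $j=0$. Put
$$\Theta=\sum_lf_l\,D\big(\varphi(g_l)\big)\in L[[\varepsilon]]^q.$$

By (9) and the induction hypothesis, the coefficients of $\Theta$ of order less than $j$ vanish, and the coefficient of order $j$ lies in $LU$. That coefficient is a polynomial in $\lambda$, in which the monomial $\lambda_1\cdots\lambda_j$ has coefficient $-\theta_w$. We can therefore choose $\lambda$ so that the lowest nonzero coefficient $\theta$ of $\Theta$ has order $j$, and $\theta\in LU$.

On the other hand, $\varphi(g_l)$ is a polynomial over $E$ in $\varphi(b_1),\dots,\varphi(b_\nu)$. So $D\varphi(g_l)$ lies in the submodule of $B[[\varepsilon]]^q$ generated by the $\nu$ vectors $D\varphi(b_1),\dots,D\varphi(b_\nu)$. By the Smith normal form over $B[[\varepsilon]]$, this submodule lies in the span of at most $\nu$ members of a basis of $B[[\varepsilon]]^q$.

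The constant terms of these members are linearly independent and span a subspace $Q\subset B^q$ of dimension at most $\nu$. Since $\Theta$ is an $L[[\varepsilon]]$-combination of these members, its lowest nonzero coefficient lies in $LQ$. Thus $0\ne\theta\in LU\cap LQ$, contradicting Step 2. The claim follows.

**Step 4: descent to $E$.** In the relation of Step 3, suppose that the $f_l$ are linearly independent over $E$. We show that all $g_l$ vanish. Let
$$\Lambda=\Big\{v\in P^R:\ \sum_lv_l\,w(g_l)=0\text{ for every word }w\Big\}.$$
By the product rule, this subspace is stable under each $D_i$. The derivative of a vector in its reduced echelon basis lies in $\Lambda$ and vanishes at all pivots, so it is zero. Hence $\Lambda$ has a basis in $E^R$.

Write $f=(f_1,\dots,f_R)=\sum_j\zeta_jv^{(j)}$, where $v^{(j)}\in P^R$ and the $\zeta_j\in A$ are linearly independent over $P$. They are then linearly independent over $B$, so (7) gives $v^{(j)}\in\Lambda$ for each $j$. Thus $f\in A\Lambda$.

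If $\Lambda\ne P^R$, some nonzero linear form over $E$ vanishes on $\Lambda$, and hence on $f$. This contradicts the independence of the $f_l$. So $\Lambda=P^R$, and the empty word gives $g_l=0$ for all $l$.

The rings $E[a]$ and $E[b]$ are therefore linearly disjoint over $E$. Clearing denominators shows the same for $E(a)$ and $E(b)$. ■
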